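# A Sharp Lemma on the Multiarmed Bandit Problem with Controlled Projects

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the optimal value of a discounted bandit problem with controlled projects (a bandit superprocess) as a function of the set of available projects. We extend Tsitsiklis's subadditivity lemma to overlapping sets. The resulting inequality lies exactly halfway between that lemma and Weber's submodularity inequality for uncontrolled projects, and its constant is the best one valid for all discount factors. More generally, we characterize the set functions that can occur, up to an additive set function and an arbitrarily small error. We also bound sharply the loss from writing off projects that add nothing to a subfamily.**

## I. The Main Result

There are finitely many projects. Each has a countable state space and, in each state, a finite nonempty set of actions. At time $t$ we may retire and collect $\alpha^tM$, where $0<\alpha<1$. Otherwise we select one project and one of its actions, and collect $\alpha^t$ times a bounded reward. The reward and the law of the project's next state depend only on its present state and on the action. All other projects stay frozen. A project with a single action in every state is called *uncontrolled*.

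Let $V_S(x,M)$ be the optimal expected reward from the joint state $x$ when only the projects in $S$ are available. For fixed $x$ and $M$, write
$$F(S)=V_S(x,M)-M .$$
This set function is nondecreasing, and $F(\emptyset)=0$.

For uncontrolled projects, Tsitsiklis [1] proved that $F(A\cup B)\le F(A)+F(B)$ for disjoint $A$ and $B$. His induction works equally well for controlled projects. Weber [2] strengthened the result, for uncontrolled projects, to
$$F(A\cup B)+F(A\cap B)\le F(A)+F(B).$$
His argument rests on the index rule, which need not be optimal for controlled projects without a condition such as Whittle's [3]. Whittle's integral formula for the value then becomes an upper bound, as Brown and Smith [4] showed; see also [5]. We ask how much of Weber's inequality survives. To our knowledge this has not been determined before.

*Theorem 1:* For all sets $A,B$ of controlled projects,
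$$V_{A\cup B}(x,M)\le V_A(x,M)+V_B(x,M)-\frac{V_{A\cap B}(x,M)+M}{2}.$$
Equivalently,
$$F(A\cup B)+\tfrac12F(A\cap B)\le F(A)+F(B). \tag{1}$$
No coefficient larger than $\frac12$ is valid in (1) for all $\alpha$, even with three projects having finitely many states.

We derive this from a description of the whole set function. For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. Given a finite set $T$ and $c\ge0$, let $\mathcal G(T,c)$ be the class of functions
$$g(S)=c+\max_k\Big\{a^k(S)+\big(q^k(S)-d^k\big)^+\Big\},\qquad S\subseteq T. \tag{2}$$
Here $k$ ranges over a finite nonempty set, and
$$a^k\in\mathbb R^T,\qquad q^k\in\mathbb R_+^T,\qquad q^k(T)\le c,\qquad d^k\ge0 .$$

*Theorem 2:*

(a) If $C$ and $T$ are disjoint sets of projects, then $S\mapsto F(C\cup S)$ belongs to $\mathcal G(T,F(C))$.

(b) Conversely, let $g\in\mathcal G(T,c)$ and $\varepsilon>0$. There exist a discount factor $\alpha$, a number $e$, and finite-state projects indexed by $T$ and one further index $0$, such that
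$$\big|F(\{0\}\cup S)-e|S|-g(S)\big|<\varepsilon\qquad\text{for all }S\subseteq T .$$

Part (b) is proved in Section II, and the sharpness of (1) in Section III. Here we prove part (a) and inequality (1).

Subtracting $(1-\alpha)M$ from every one-step reward and setting the retirement reward to zero leaves $F$ unchanged. We therefore take $M=0$. For an auxiliary retirement reward $m$, put $\phi_S(m)=V_S(x,m)$. As a supremum of affine functions with slopes in $[0,1]$, the function $\phi_S$ is nondecreasing, and $\phi_S(m)-m$ is nonincreasing. The latter is also nonnegative. For disjoint $S$ and $C$,
$$F(C\cup S)\ge\phi_S(F(C)), \tag{3}$$
because a policy for $S$ can start an optimal policy for $C$ in place of retiring. We also use two standard facts [6]: the value is the unique bounded solution of the optimality equation, and an optimal policy exists.

Given a policy, let $i_t$ be the project used at time $t$, if any, and let $r_t$ be the undiscounted reward. Define
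$$w_i=E\sum_t\alpha^tr_t\mathbf 1\{i_t=i\},\qquad p_i=(1-\alpha)E\sum_t\alpha^t\mathbf 1\{i_t=i\}.$$
Note that $\sum_ip_i\le1$. The next lemma is a form of the familiar device of running a policy while simulating the unavailable projects; compare [7, Observation 2.1].

*Lemma 1:* For every policy, every set $S$, and every $m$,
$$\phi_S(m)\ge w(S)+m(1-p(S)).$$

*Proof:* Let $G(y)=V_S(y,m)-m\ge0$, and let $x_t$ be the state under the policy. Given the history and the choice made at time $t$,
$$G(x_t)\ge\mathbf 1\{i_t\in S\}\big(r_t-(1-\alpha)m\big)+\alpha E\,G(x_{t+1}).$$
If $i_t\in S$, this follows from the optimality equation. Otherwise, including after retirement, $G(x_{t+1})=G(x_t)\ge0$. Multiply by $\alpha^t$, take expectations, and sum over $t$, using the boundedness of $G$. ∎

*Proof of Theorem 2(a):* Let $c=F(C)$. For each $T'\subseteq T$, fix an optimal policy for $C\cup T'$ and set
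$$a_i=w_i-cp_i,\qquad q_i=cp_i\quad(i\in T),\qquad d=c-w(C).$$
Then $q\ge0$ and $q(T)\le c$. Lemma 1, applied to $C$ with $m=0$, gives $d\ge0$. Applied to $C\cup S$ with $m=0$, it gives
$$F(C\cup S)\ge w(C)+w(S)=c+a(S)+q(S)-d ,$$
with equality when $S=T'$. Applied to $S$ with $m=c$, and combined with (3), it gives
$$F(C\cup S)\ge w(S)+c(1-p(S))=c+a(S).$$
Hence $F(C\cup S)\ge c+a(S)+(q(S)-d)^+$ for all $S\subseteq T$, with equality at $S=T'$. Taking the maximum over $T'$ yields (2). ∎

We obtain (1) as a case of an inequality for any number of sets. Sets $S_j\subseteq T$ with weights $\lambda_j>0$ form a *fractional partition* of $T$ if $\sum_{j:\,i\in S_j}\lambda_j=1$ for each $i\in T$.

*Corollary 1:* Let $T$ be nonempty and disjoint from $C$. For every fractional partition of $T$ with total weight $\Lambda=\sum_j\lambda_j$,
$$F(C\cup T)-F(C)\le\sum_j\lambda_j\big[F(C\cup S_j)-F(C)\big]+\Big(1-\frac1\Lambda\Big)F(C). \tag{4}$$

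*Proof:* Let $(a,q,d)$ attain the maximum in (2) at $S=T$. The left side of (4) equals $a(T)+(q(T)-d)^+$. The sum on the right is at least $a(T)+(q(T)-\Lambda d)^+$. Since $\Lambda\ge1$ and
$$q(T)-d=\Big(1-\frac1\Lambda\Big)q(T)+\frac{q(T)-\Lambda d}{\Lambda},$$
the first quantity exceeds the second by at most $(1-1/\Lambda)q(T)$. Finally, $q(T)\le F(C)$. ∎

For $A\ne B$, take $C=A\cap B$ and the two sets $A\setminus B$ and $B\setminus A$, each with weight one. This gives (1). The case $A=B$ is trivial.

## II. Proof of the Converse

To realize (2), we make the projects in $S$ agree on an index $k$. Project $0$ then offers a lottery in which at most one of them can expect to gain about $c$. Large payments that lose value when delayed enforce the agreement and the timing of the decisions.

### A. Actions with Durations

It is convenient to give each action a *duration* $\tau\in[0,1]$. The action pays its reward at once and multiplies all later rewards by $\beta=1-\tau$. We call it *instant* if $\tau=0$ and *terminal* if $\tau=1$. A terminal action ends the play, and retirement pays zero. Our projects will be finite and acyclic, so values are given by backward induction and deterministic policies suffice.

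Such a model can be approximated by one of Section I, for all sets of projects at once, using Schweitzer's data transformation [8]. First replace each $\beta$ by $\alpha\beta$. The values are continuous in these factors, so the change tends to zero as $\alpha\to1$. Next, for each action, choose $\pi\in[0,1]$ with
$$\frac{\alpha\pi}{1-\alpha+\alpha\pi}=\alpha\beta .$$
If the action had reward $r$, let it now pay $(1-\alpha+\alpha\pi)r$, make its transition with probability $\pi$, and otherwise leave the state unchanged. A state with no action receives an idle action with zero reward. For any function $V$ of the state, with $V'$ its value after the transition,
$$(1-\alpha+\alpha\pi)r+\alpha\big[\pi EV'+(1-\pi)V\big]-V=(1-\alpha+\alpha\pi)\big(r+\alpha\beta EV'-V\big).$$
Thus the value function of the model with factors $\alpha\beta$ solves the optimality equation of the new model, and the two values coincide. It suffices to prove Theorem 2(b) in the model with durations.

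### B. The Projects

Fix a representation (2) of $g$. Number the pairs $(i,k)$ with $i\in T$ as $j=1,\dots,n-1$, and call them *labels*. Add a label $n$ that belongs to no project. A *conflict* is an unordered pair of labels $(i,k),(i',k')$ with $i\ne i'$ and $k\ne k'$. Number the conflicts $s=-J,\dots,-1$.

The parameters are $H\ge\max\{1,nc\}$, $K>0$, $\eta\in(0,\frac12]$, and $e$, chosen in this order. Put
$$z_j=H^j\quad(1\le j\le n),\qquad \tau_s=\eta^{\,n+1-s},\quad L_s=K/\tau_s\quad(-J\le s\le n).$$

*Project $0$.* Initially it offers a choice between a terminal *safe* action, paying $c$, and one *entry* action for each $k$. Entry $k$ has duration $\tau_0$ and pays $c-d^k-(n-1)c$. It reveals a random label $\sigma$, equal to $(i,k)$ with probability $q_i^k/c$ and to $n$ with the remaining probability. If $c=0$, take $\sigma=n$.

Given $\sigma$, a hidden variable $W$ equals $j$ with probability $c/z_j$ for each label $j\ne\sigma$, and equals $\infty$ otherwise. After entry, the project offers *draws* $1,\dots,n$ in this order. Draw $j$ has duration $\tau_j$, pays nothing, and reveals whether $W=j$. After draw $n$ there is a terminal action paying $Z=z_W$, where $z_\infty=0$. The state of the project is its observed history. Note that
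$$E[Z\mid\sigma]=(n-1)c,\qquad P(W<\infty\mid\sigma)\le nc/H. \tag{5}$$

*Project $i\in T$.* It must first be *opened* with one of its labels $j=(i,k)$. Opening is instant and pays $a_i^k+\ell_j$, with $\ell_j$ defined below. The following actions then become available, once each and in any order.

- For each conflict $s$ containing $j$, there is a *job* of duration $\tau_s$ paying $L_s$.
- There is an instant *decision* between two alternatives. *Declining* pays $L_j$. *Buying* pays $L_j-(z_j-c)$ and makes available a terminal action paying $z_j$.

Set
$$\ell_j=e-L_j-\sum_{\text{conflicts }s\ni j}L_s,$$
with $e$ so large that every $\ell_j\ge\max_sL_s$.

We call the terms $\ell_j$, $L_j$, and $L_s$ *bonuses*, and all other payments *ordinary*. The bonuses of a project total $e$, whichever label is used.

Choose $D>0$ to bound the sum of the absolute values of the ordinary payments on every path. Require also that $D$ bound $|g|$ and the absolute value of the variable $U$ in (6) below. These quantities involve only $H$ and the data of (2), so $D$ can be chosen independently of $K$, $\eta$, and $e$. Set $K=2D$.

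On any path, the nonterminal durations total at most $2\sum_s\tau_s\le4\eta$. Discounting therefore changes the sum of the ordinary payments by at most $4\eta D$.

### C. The Upper Bound

Fix $S\subseteq T$ and a deterministic policy for $\{0\}\cup S$. Call a path *regular* if the following conditions hold.

1. Every project of $S$ is opened, and this happens before entry if there is an entry.
2. All the opened labels have the same second coordinate $k$. (If $S$ is empty, take any $k$.)
3. For each opened label $j$, if draw $j$ is made, then the decision for $j$ precedes it.

On an irregular path the discounted bonuses total at most $e|S|-K$. Indeed, an unopened project loses $e\ge K$, and one opened after entry loses at least $\tau_0\ell_j\ge K$. If condition 2 fails, two copies of some job $s$ are present. One of them is omitted or follows the other, which loses at least $\tau_sL_s=K$. If condition 3 fails, the loss is at least $\tau_jL_j=K$. Hence an irregular path pays at most $e|S|-D$, which is at most $e|S|+g(S)$.

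Nothing random happens before entry. Suppose first that the policy never enters, so that there is only one path. If this path is regular, its ordinary payments total at most $a^k(S)+c\le g(S)$. This is because its terminal payment, if any, is either $c$ or some $z_j$ bought at price $z_j-c$, and all prices are nonnegative.

Suppose next that the policy uses entry $k'$. If condition 1 or 2 fails, it fails on every path and we are done. Otherwise the set of opened labels is a nonrandom set $I=S\times\{k\}$. For $j\in I$, let $B_j$ be the event that $j$ is bought at a moment when draw $j$ has not been made. Define
$$U=a^k(S)+c-d^{k'}-(n-1)c+Z+\sum_{j\in I}\mathbf 1_{B_j}\big(c-z_j\mathbf 1\{W=j\}\big). \tag{6}$$

On a regular path, $j$ is bought exactly when $B_j$ occurs, and the terminal payment is at most
$$Z+\sum_{j\in I}\mathbf 1_{B_j}z_j\mathbf 1\{W\ne j\}.$$
Subtracting the prices shows that the ordinary payments total at most $U$. On an irregular path we use $-D\le U$. Thus every path pays at most $e|S|+U+4\eta D$.

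Now condition on $\sigma$. The history before draw $j$ is the same for all outcomes with $W\ge j$. Hence $B_j$ either contains the event $\{W\ge j\}$ or is disjoint from it. Consider the $j$th summand in (6).

- If $j\ne\sigma$ and $B_j\supseteq\{W\ge j\}$, its conditional mean is at most $c-z_j(c/z_j)=0$.
- If $j\ne\sigma$ and $B_j$ is disjoint from $\{W\ge j\}$, its conditional mean is at most $cP(W<j\mid\sigma)\le nc^2/H$.
- If $j=\sigma$, it is at most $c$.

Using (5), we obtain
$$EU\le a^k(S)+c-d^{k'}+cP(\sigma\in I)+n^2c^2/H .$$
Here $cP(\sigma\in I)$ equals $q^k(S)$ if $k'=k$, and equals zero otherwise. Since $d^{k'}\ge0$, in both cases $EU\le g(S)+n^2c^2/H$. We conclude that
$$F(\{0\}\cup S)\le e|S|+g(S)+n^2c^2/H+4\eta D. \tag{7}$$

### D. The Lower Bound

Let $k$ attain the maximum in (2) at $S$, and put $I=S\times\{k\}$. Open all the labels in $I$. No conflict has both of its labels in $I$, so the available jobs have distinct indices. Perform them in increasing order of $s$. We consider two ways to continue.

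The first declines every decision and takes the safe action. Its ordinary payments total $a^k(S)+c$.

The second uses entry $k$ and makes all the draws. It makes the decision for each $j\in I$ immediately before draw $j$, buying if and only if $j=\sigma$ and $W\ge j$. It ends with the best available terminal action. Since $W\neq\sigma$, its ordinary payments total
$$a^k(S)+c-d^k-(n-1)c+Z+\mathbf 1\{\sigma\in I,\ W>\sigma\}\big(c-\min\{Z,z_\sigma\}\big).$$
Given any value of $\sigma$ in $I$, the last term has mean at least
$$c\Big(1-\frac{nc}H\Big)-z_\sigma\sum_{j=\sigma+1}^n\frac c{z_j}\ \ge\ c-\frac{nc(c+1)}H .$$
The expected total is therefore at least $a^k(S)+c+q^k(S)-d^k-nc(c+1)/H$.

Under either continuation, the opening bonuses are undiscounted. Each of the other bonuses, at most $J+n$ in number, is some $L_s$. The actions of positive duration that precede it have distinct indices smaller than $s$, so their durations total at most $2\eta\tau_s$. That bonus thus loses at most $2\eta K$. Taking the better continuation gives
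$$F(\{0\}\cup S)\ge e|S|+g(S)-nc(c+1)/H-4\eta D-2\eta K(J+n). \tag{8}$$

Choose $H$ large, which fixes $D$ and $K$. Then choose $\eta$ small, then $e$, and finally $\alpha$ close to one as in Section II-A. Inequalities (7) and (8) prove Theorem 2(b). ∎

## III. Optimality of the Inequalities

Call a linear inequality
$$\sum_{S\subseteq T}\gamma_SF(C\cup S)\ge0$$
*balanced* if $\sum_{S\ni i}\gamma_S=0$ for every $i\in T$. Tsitsiklis's inequality, Weber's inequality, and (4) all have this form. The terms $e|S|$ cancel in a balanced inequality, so Theorem 2 has the following consequence.

*Corollary 2:* A balanced inequality holds for all controlled projects, all sets $C$ disjoint from $T$, and all $\alpha$ if and only if $\sum_S\gamma_Sg(S)\ge0$ for every $c\ge0$ and every $g\in\mathcal G(T,c)$.

We apply this to (4). Suppose that some probability vector $q$ on $T$ satisfies $q(S_j)=1/\Lambda$ for all $j$. This is so when the sets $S_j$ are nonempty and disjoint, and also when they all have the same size. The function
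$$g(S)=1+\big(q(S)-1/\Lambda\big)^+$$
belongs to $\mathcal G(T,1)$, with $g(\emptyset)=g(S_j)=1$ and $g(T)=2-1/\Lambda$. It satisfies (4) with equality. Hence the constant $1-1/\Lambda$ cannot be reduced for any such fractional partition. The partition of $T=\{1,2\}$ into singletons uses three projects, and completes the proof of Theorem 1. ∎

For $C=\emptyset$ we can list all the valid balanced inequalities.

*Corollary 3:* A balanced inequality $\sum_{\emptyset\ne S\subseteq T}\gamma_SF(S)\ge0$ holds for all controlled projects and all $\alpha$ if and only if it is a nonnegative combination of inequalities
$$F(T')\le\sum_j\lambda_jF(S_j), \tag{9}$$
where $\emptyset\ne T'\subseteq T$ and $(S_j,\lambda_j)$ is a fractional partition of $T'$ into nonempty sets.

*Proof:* Inequality (9) is (4) with $C=\emptyset$, which proves sufficiency.

For necessity, let $g$ be any set function with $g(\emptyset)=0$ that satisfies all of (9). By linear programming duality, as in the Bondareva–Shapley theorem [9], each nonempty $T'$ admits a vector $a\in\mathbb R^{T'}$ with $a(T')=g(T')$ and $a(S)\le g(S)$ for all $S\subseteq T'$. Extend $a$ by sufficiently negative coordinates outside $T'$. Then $g$ is the maximum of these additive functions, so $g\in\mathcal G(T,0)$.

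Apply Theorem 2(b). It gives $F(\{0\})<\varepsilon$, so (1) implies $0\le F(\{0\}\cup S)-F(S)<\varepsilon$. Thus $F(S)$ is within $2\varepsilon$ of $g(S)+e|S|$. Letting $\varepsilon\to0$ shows that the given inequality holds for $g$. Finally, the fractional partitions of each $T'$ form a polytope, so finitely many of the inequalities (9) generate the others. Farkas' lemma completes the proof. ∎

These results are uniform in the discount factor. We do not determine the best constants for a fixed $\alpha$, nor all the valid inequalities that are not balanced.

## IV. On Writing Off Projects

In [1], subadditivity is used to show that a project with $F(\{i\})=0$ can be abandoned without loss. Weber's inequality gives more for uncontrolled projects: a group that adds nothing to a family $C$ adds nothing to any larger family. For controlled projects, (1) bounds the loss from abandoning such a group by $F(C)/2$. The following inequality gives the exact constant.

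*Theorem 3:* For all sets $A,B$ of controlled projects,
$$F(A\cup B)+F(A\cap B)-F(A)-F(B)\le\tfrac14\max\{F(A\cap B),\,F(A\setminus B)\}. \tag{10}$$
In particular, if $C\subseteq B$, the set $X$ is disjoint from $B$, and $F(C\cup X)=F(C)$, then
$$F(B\cup X)-F(B)\le\tfrac14F(C). \tag{11}$$
In neither inequality is a constant smaller than $\frac14$ valid for all $\alpha$.

*Proof:* Put $C=A\cap B$, $X=A\setminus B$, and $Y=B\setminus A$. Let $c=F(C)$, $\xi=F(X)$, and $u=\max\{c,\xi\}$. Denote the left side of (10) by $\Delta$. If $u=0$, then (1) gives $\Delta\le0$, so assume $u>0$.

We begin with a coarse form of the Whittle integral bound of [4], which has a short direct proof. For $S=B$ and $S=X$, define
$$\rho_S(y)=\frac{V_S(y,u)-V_S(y,0)}u\in[0,1].$$
Let
$$\begin{aligned}\Phi(y)&=V_B(y,u)+V_X(y,u)-u-u\rho_B(y)\rho_X(y)\\&=(1-\rho_X(y))V_B(y,u)+\rho_X(y)V_B(y,0)+\big[V_X(y,u)-u\big].\end{aligned}$$
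The second form shows that $\Phi\ge0$. An action in $B$, with reward $r$ and next state $y'$, changes neither $\rho_X$ nor the nonnegative bracket. The optimality equations for $V_B$ therefore give $\Phi(y)\ge r+\alpha E\Phi(y')$. By the symmetry of the first form, the same holds for actions in $X$. Since $\Phi$ is bounded, it follows that $F(A\cup B)\le\Phi(x)$. With $\rho=\rho_B(x)$, this reads
$$F(A\cup B)\le F(B)+\rho\xi+(1-\rho)\big(\phi_X(u)-u\big).$$
By (3), we have $\phi_X(u)-u\le\phi_X(c)-c\le F(A)-c$. Hence
$$\Delta\le\rho\big(\xi+c-F(A)\big). \tag{12}$$

In the same way, $\phi_Y(u)-u\le F(B)-c$ and $\phi_C(u)-u\le\phi_C(\xi)-\xi\le F(A)-\xi$. Theorem 1, applied to the disjoint sets $C,Y$ with retirement reward $u$, now gives
$$\rho u=\phi_B(u)-F(B)\le\phi_C(u)+\phi_Y(u)-u-F(B)\le u+F(A)-\xi-c .$$
Substituting in (12) yields $\Delta\le\rho(1-\rho)u\le u/4$, which is (10). For (11), take $A=C\cup X$ and note that $F(X)\le F(C\cup X)=F(C)$.

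For sharpness we use the model of Section II-A. Project $0$ offers a single choice, between a terminal action paying $1$ and an instant action paying $\frac12$. Projects $1$ and $2$ each have one action, of duration $\frac12$, paying $\frac12$. After the transformation to discount factor $\alpha$,
$$F(\{0\})=F(\{0,1\})=F(\{0,2\})=1,\qquad F(\{1\})=\tfrac12 .$$
Taking the instant action and then using the other two projects gives
$$F(\{0,1,2\})\ge\tfrac12+\tfrac\alpha2+\tfrac{\alpha^2}4 ,$$
which tends to $\frac54$ as $\alpha\to1$. With $A=\{0,1\}$ and $B=\{0,2\}$, both (10) and (11) approach equality. ∎
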